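\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vfi}{\varphi}
\newcommand{\lam}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bee}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\toP}{\xrightarrow{P}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Card}{Card}
\newtheorem{Th}{Theorem}
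\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\title[Eigenvectors under a perturbation with a variance profile]{Eigenvectors under a small random perturbation with a variance profile: beyond the threshold $n^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a large diagonal matrix $D_n$ with a limiting spectral density, perturbed by $\eps X_n$, where $X_n$ is Hermitian with independent centered entries and a limiting variance profile. Benaych-Georges, Enriquez and Micha\"{\i}l expanded the spectral measure of a coordinate vector to the order $\eps^2$ when $\eps\ll n^{-1/2}$. We show that, for any $\eps\to0$, this expansion holds for all $\cC^2$ test functions of at most quadratic growth if and only if the corresponding row satisfies Lindeberg's condition. Under four moments we bound the error.

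With more than four moments, near an energy where the density and the profile are regular and positive, we localize the expansion to windows of length $\gg1/n$. This requires the error in the convergence of the data to their limits to be small compared with the window or with $\eps^2$. In the latter case, for real entries or complex entries with $\E x_{jk}^2=0$, the coordinates of single eigenvectors at distant energies are asymptotically independent Gaussian variables, up to the phase of each eigenvector.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the way the eigenvectors of a large Hermitian matrix react to a small inhomogeneous noise. Let $D_n=\diag(\lam_1,\dots,\lam_n)$ be real, and let $X_n=n^{-1/2}[x_{jk}]_{1\le j,k\le n}$ be a Hermitian matrix with independent centered entries, whose variances depend on $(j,k)$ and may vanish. We set
\[D_n^\eps:=D_n+\eps X_n,\]
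with eigenvalues $\lam_j^\eps$ and orthonormal eigenvectors $\bu_j^\eps$. The overlaps of these eigenvectors with a vector $\bee_i$ of the canonical basis are encoded in the probability measure
\[\mu_{n,\bee_i}^\eps:=\sum_{j=1}^n|\bu_j^\eps(i)|^2\,\delta_{\lam_j^\eps},\qquad\text{for which}\qquad\int\vfi\,\ud\mu_{n,\bee_i}^\eps=\vfi(D_n^\eps)_{ii}.\]

Benaych-Georges, Enriquez and Micha\"{\i}l \cite[Theorem 1]{BEM} identified the term of order $\eps^2$ of this integral. They assume that $\eps\ll n^{-1/2}$, that $\vfi$ is $\cC^7$ and that the entries have six moments. Their error, divided by $\eps^2$, is of order $\eta_n+n^{-1/2}+\eps\sqrt n$, where $\eta_n$ is the distance from the $\lam_j$ and the variances to their limiting profiles. They deduce the asymptotics of the overlaps averaged over at least $n^{15/16}$ eigenvectors, and expect that smaller windows are possible. Single eigenvectors, and correlations between their coordinates, lie outside their method.

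The value $n^{-1/2}$ is where $\eps^2$ reaches the eigenvalue spacing, so that the eigenvectors start to mix. Our main result, Theorem \ref{th1}, shows that the expansion nevertheless holds for every $\eps\to0$. Two derivatives of $\vfi$ suffice, and the exact condition on the entries is Lindeberg's condition on the $i$-th row. For $\cC^4$ functions and four moments, the error term $\eps\sqrt n$ becomes $\eps^2$, which is sharp.

The other results assume more than four moments and concern an energy where the limiting density and variance profile are regular and positive. To describe them here, suppose that $\eta_n=O(1/n)$. Theorem \ref{th2} localizes the expansion to any scale $\gg1/n$, for any $\eps\to0$. As a consequence (Theorem \ref{th3}), the $n^{15/16}$ eigenvectors can be replaced by any diverging number. Theorem \ref{th4} treats single eigenvectors when $n^{-1/2}\ll\eps\ll1$, in the real case and in the complex case with $\E x_{jk}^2=0$. Up to phases, their coordinates on unperturbed states of a different energy are asymptotically independent and Gaussian.

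Most other works on small perturbations assume a constant variance. Gaussian noise is studied in \cite{ABB,LY,SW,FSS}. Benigni \cite{Ben} proved that bulk eigenvectors are asymptotically Gaussian with a Cauchy-shaped variance, for Wigner noise with all moments and $n^{-1+\omega}\le\eps^2\le n^{-\omega}$, where $\omega>0$. Recently Cipolloni, Erd\H{o}s and Henheik \cite{CEH} obtained local laws for Wigner noise with all moments and essentially arbitrary $D_n$ and $\eps$. These hold above $n^\omega$ times the spacing, with errors that are optimal up to a factor $n^\omega$. Variance profiles are treated in \cite{AEK}, for a noise of order one. To our knowledge, none of the theorems below was known for a general profile. Even for Wigner noise, they go beyond \cite{Ben,CEH} in needing few moments and losing no power of $n$. On the other hand, those two papers contain results that we do not recover: Gaussianity of all projections of an eigenvector of given index in \cite{Ben}, and estimates of very high probability throughout the spectrum in \cite{CEH}.

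The proofs use several known ideas. The reduction of $\vfi(\cdot)_{ii}$ to a quadratic form in one row is familiar from \cite{PRS}. The descent through the scales down to $1/n$ goes back to \cite{ESY}, and the monotonicity of the resolvent is used as in \cite{CMS,BKY}. Bounding gaps by overlaps with eigenvectors of minors is the method of \cite{NTV}.

The expansions are stated in Section \ref{s2} and their consequences for the eigenvectors in Section \ref{s3}. Sections \ref{s4}, \ref{s5} and \ref{s6} contain the proofs, and the Appendix contains two standard lemmas.

\medskip
\noindent{\bf Notations.} We write $u\ll v$ if $u_n/v_n\to0$, and $\mu(\vfi)=\int\vfi\,\ud\mu$. The symbols $\toP$, $o_P$, $O_P$ refer to convergence and boundedness in probability. For $x\in(0,1]$ we set $[x]:=\lceil nx\rceil$. The open upper half-plane is $\C_+$. Constants $c,C>0$ do not depend on $n$ or $\eps$. The moduli of continuity and of smoothness of a function $g$ are
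\[\omega_1(g,\delta):=\sup_{t,\,|h|\le\delta}|g(t+h)-g(t)|,\qquad\omega_2(g,\delta):=\sup_{t,\,|h|\le\delta}|g(t+h)-2g(t)+g(t-h)|.\]

\section{Main results}\label{s2}

The quantities $\lam_j$, $x_{jk}$ and $\eps>0$ may all depend on $n$. The following hypotheses are in force throughout.
\begin{enumerate}
\item[(a)] The $x_{jk}$, $j\le k$, are independent and centered. Their variances $\si_{jk}^2$ are bounded uniformly in $n,j,k$.
\item[(b)] There are bounded measurable functions $f:(0,1]\to\R$ and $\tau:\R^2\to[0,\infty)$, with $\tau$ symmetric, such that
\[\eta_n:=\frac1n+\sup_x|\lam_{[x]}-f(x)|+\sup_x\int_0^1\big|\si^2_{[x][y]}-\tau(f(x),f(y))\big|\,\ud y\longrightarrow0.\]
\item[(c)] The image of the Lebesgue measure under $f$ has a density $\rho$.
\end{enumerate}

\begin{rmk}
Up to the indexing convention, these hypotheses are weaker than those of \cite{BEM}, where the variances converge uniformly and six moments are required.
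\end{rmk}

The functional introduced in \cite{BEM} is
\[\Xi_s(\vfi):=\int_\R\frac{\vfi(t)-\vfi(s)-(t-s)\vfi'(s)}{(t-s)^2}\,\tau(s,t)\rho(t)\,\ud t.\]

\begin{Th}\label{th1}
Fix $x\in(0,1]$, let $i=[x]$ and $s=f(x)$, and define $\Pi_n(\vfi)$ by
\[\mu_{n,\bee_i}^\eps(\vfi)=\vfi\Big(\lam_i+\frac{\eps}{\sqrt n}x_{ii}\Big)+\eps^2\,\Xi_s(\vfi)+\eps^2\,\Pi_n(\vfi).\]
\begin{enumerate}
\item[(i)] Let $\eps\to0$ at any speed, and suppose that
\begin{equation}\label{lind}
\frac1n\sum_{k\ne i}\E\big[|x_{ik}|^2\one_{|x_{ik}|>\delta\sqrt n}\big]\longrightarrow0\qquad\text{for all }\delta>0.
\end{equation}
Then $\Pi_n(\vfi)\toP0$ for every Borel function $\vfi$ which is $\cC^2$ near $s$, is continuous almost everywhere and satisfies $|\vfi(t)|\le C(1+t^2)$. Conversely, this convergence for $\vfi(t)=t^2$ implies \eqref{lind}.
\item[(ii)] Suppose that $\E|x_{jk}|^4$ is uniformly bounded. Then for all $n$, all $\eps>0$ and all $\vfi\in\cC^2(\R)$ with bounded second derivative,
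\[\|\Pi_n(\vfi)\|_{L^2}\le C\Big(\|\vfi''\|_\infty\big(\eta_n+n^{-1/2}\big)+\omega_1\big(\vfi'',\eta_n+\eps n^{-1/2}\big)+\omega_2(\vfi'',\eps)\Big),\]
where $C$ does not depend on $\vfi$ or $x$. In particular, if $\vfi$ is $\cC^4$ with compact support and $\eps\le1$, then
\begin{equation}\label{rate}
\|\Pi_n(\vfi)\|_{L^2}=O\big(\eta_n+n^{-1/2}+\eps^2\big).
\end{equation}
\end{enumerate}
\end{Th}

\begin{rmk}[Sharpness]
For $\vfi(t)=t^2$ one has $\Pi_n(\vfi)=n^{-1}\sum_{k\ne i}|x_{ik}|^2-\int\tau(s,t)\rho(t)\,\ud t$, which fluctuates at the order $n^{-1/2}$ for standard Gaussian entries. Next, take $\lam_k=k/n$, $i=n$, $x_{kk}=0$ and independent signs off the diagonal. For $\vfi(t)=(t-1)^4$ and $\eps\le1$, computing $\E\|(D_n^\eps-1)^2\bee_n\|^2$ gives $\E\,\Pi_n(\vfi)=2\eps^2+O(1/n)$. In both examples $\|X_n\|\le3$ outside an event of exponentially small probability, so $\vfi$ may be given a compact support. Hence neither $n^{-1/2}$ nor $\eps^2$ can be improved in \eqref{rate}.
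\end{rmk}

We now let the support of the test function shrink. An energy $E$ is called \emph{regular} if
\begin{enumerate}
\item[(d)] $\rho$ is H\"older continuous near $E$ with $\rho(E)>0$, $\tau$ is H\"older continuous near $(E,E)$, and $\int|\tau(t,u)-\tau(E,u)|\rho(u)\,\ud u\to0$ as $t\to E$.
\end{enumerate}
At such an energy we put
\[q:=\lim_{\beta\downarrow0}\int\frac{\tau(E,u)\rho(u)}{u-E-\ii\beta}\,\ud u,\qquad\text{so that}\qquad\Im q=\pi\tau(E,E)\rho(E).\]

\begin{Th}\label{th2}
Suppose that $\E|x_{jk}|^{4+\delta}$ is uniformly bounded for some $\delta>0$, and let $\eps\to0$ at any speed. Let $E$ be regular, and let $E_n\to E$ and $\al_n\to0$ satisfy
\begin{equation}\label{window}
\al_n\gg1/n,\qquad\al_n+\eps^2\gg\eta_n.
\end{equation}
If $\tau(E,E)=0$, suppose also that $\al_n\ge c\eps^2$. Let $i=i_n$ be indices such that $\lam_i\to s$, where $\tau$ is continuous at $(s,E)$, and such that $\al_n\ll|\lam_i-E_n|+\eps^2$. Then for every compactly supported Riemann integrable $\phi$, the functions $\vfi_n(t):=\phi((t-E_n)/\al_n)$ satisfy
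\[\mu_{n,\bee_i}^\eps(\vfi_n)=\frac{\eps^2\al_n}{|\lam_i-E_n-\eps^2q|^2}\Big(\tau(s,E)\rho(E)\int\phi+o_P(1)\Big).\]
\end{Th}

\begin{rmk}
If $s\ne E$, the last condition on $\al_n$ is automatic, and the conclusion reads $\mu_{n,\bee_i}^\eps(\vfi_n)=\eps^2\Xi_s(\vfi_n)+o_P(\eps^2\al_n)$. This is Theorem \ref{th1} on the scale $\al_n$. If $s=E$ and $\tau(E,E)>0$, the theorem shows that the singularity $(t-s)^{-2}$ of $\Xi_s$ is resolved into a Cauchy (Breit--Wigner) profile of width $\eps^2\Im q$.
\end{rmk}

\section{Consequences for the eigenvectors}\label{s3}

We begin with averages of overlaps.

\begin{Th}\label{th3}
Under the hypotheses of Theorem \ref{th2}, the set $\mathcal J_n:=\{j:|\lam_j^\eps-E_n|<\al_n\}$ has $2n\al_n\rho(E)(1+o_P(1))$ elements, and
\[|\lam_i-E_n-\eps^2q|^2\;\frac{n\eps^{-2}}{\Card\mathcal J_n}\sum_{j\in\mathcal J_n}|\bu_j^\eps(i)|^2\toP\tau(s,E).\]
\end{Th}

\begin{rmk}
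For $s\ne E$ the first factor tends to $(s-E)^2$, and this is the conclusion of \cite[Theorem 2]{BEM}. It is obtained there for $\al_n^8\gg\max\{\eps\sqrt n,\eta_n,n^{-1/2}\}$, by a proof which uses the continuity of $\rho$ and $\tau$ where we use (d). The second condition in \eqref{window} cannot be dropped. Indeed, (b) allows $D_n$ to have a gap of order $\eta_n$ at $E$, and this gap survives when $\eps\ll\eta_n$.
\end{rmk}

On the scale $1/n$ the overlaps remain random, and the next theorem gives their law. An eigenvector is only defined up to a phase, so a vector $\xi$ of its coordinates is recorded through the matrix $\xi\xi^*$.

\begin{Th}\label{th4}
Suppose that $\E|x_{jk}|^{4+\delta}$ is uniformly bounded for some $\delta>0$, and that either the entries are real or $\E x_{jk}^2=0$ for all $j\ne k$. Let $E$ be regular with $\tau(E,E)>0$, let $E_n\to E$, and let $\eta_n\ll\eps^2\ll1$. Fix $d\ge1$. Let $i_1,\dots,i_d$ be distinct indices with $\lam_{i_b}\to s_b\ne E$, where $\tau$ is continuous at each $(s_b,E)$. Set
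\[t_j:=n(\lam_j^\eps-E_n),\qquad\xi_j:=\frac{\sqrt n}{\eps}\big((E-s_b)\,\bu_j^\eps(i_b)\big)_{1\le b\le d}.\]
Let $N_1,N_2,\dots$ be independent centered Gaussian vectors, real in the first case and circular complex in the second, with covariance $\diag(\tau(s_b,E))_{b\le d}$, and independent of $X_n$. Then for every bounded continuous $F:\R\times\C^{d\times d}\to[0,\infty)$ which vanishes when its first argument is outside a compact set,
\[\E\exp\Big(-\sum_jF(t_j,\xi_j\xi_j^*)\Big)-\E\exp\Big(-\sum_jF(t_j,N_jN_j^*)\Big)\longrightarrow0.\]
\end{Th}

Thus, up to phases, these coordinates are asymptotically Gaussian, and independent of one another and of the nearby eigenvalues. The point process $(t_j)$ is tight by Lemma \ref{apriori} below. By Theorem \ref{th3}, it has about $2K\rho(E)$ points in $[-K,K]$ when $K$ is large.

\begin{rmk}[Band perturbations]
Take $\lam_k=k/n$ and $\si_{jk}^2=\one_{|j-k|\le\ell n}$ with $0<\ell\le1$. This covers the two models simulated in \cite{BEM}. Here $\eta_n=O(1/n)$, and every $E\in(0,1)$ is regular with $\tau(E,E)=1$. With $4+\delta$ moments and $|s-E|\notin\{0,\ell\}$, Theorem \ref{th3} therefore holds for all $\eps\to0$ and all $1/n\ll\al_n\ll1$. The range of Theorem \ref{th4} is $n^{-1/2}\ll\eps\ll1$.
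\end{rmk}

\section{Proof of Theorem \ref{th1}}\label{s4}

From now on $H:=D_n^\eps$, $G:=(H-z)^{-1}$ for $z\in\C_+$, $\mu:=\mu_{n,\bee_i}^\eps$ and $a:=H_{ii}$. For a set $T$ of indices, $H^{(T)}$ is obtained by deleting the rows and columns in $T$, and $G^{(T)}:=(H^{(T)}-z)^{-1}$. Let $Y$ be the $T^c\times T$ block of $X_n$ and let $Q:=Y^*G^{(T)}Y$. Block inversion gives
\begin{equation}\label{schur}
G_{TT}=(H_{TT}-z-\eps^2Q)^{-1},\qquad G_{T^cT^c}=G^{(T)}+\eps^2G^{(T)}YG_{TT}Y^*G^{(T)},
\end{equation}
and therefore
\begin{equation}\label{schur2}
Y^*G_{T^cT^c}Y=Q+\eps^2QG_{TT}Q.
\end{equation}
When $T=\{k\}$, the block $Y$ is a vector, which we denote by $\bx_k$.

\subsection{Two exact identities}
Let $M:=H^{(i)}$ and $V:=\|\bx_i\|^2$. Define two measures by
\[\hmu(\ud t):=\eps^{-2}(t-a)^2\mu(\ud t),\qquad\nu(\psi):=\bx_i^*\psi(M)\bx_i.\]
Since $(H-a)\bee_i=\eps\bx_i$ (with a zero inserted at position $i$), $\hmu$ is the spectral measure of $H$ at $\bx_i$. Both measures thus have mass $V$. Let
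\[\psi_a(t):=\frac{\vfi(t)-\vfi(a)-(t-a)\vfi'(a)}{(t-a)^2}.\]
As $\mu$ has mass one and mean $a$,
\begin{equation}\label{id1}
\mu(\vfi)=\vfi(a)+\eps^2\hmu(\psi_a),\qquad\text{that is,}\qquad\Pi_n(\vfi)=\hmu(\psi_a)-\Xi_s(\vfi).
\end{equation}
The second identity removes the $i$-th row and column.

\begin{lem}\label{lemid}
Let $\psi$ be $\cC^2$ and let $\psi[\cdot,\cdot,\cdot]$ be its second divided difference. Then
\[\hmu(\psi)-\nu(\psi)=\eps^2\iiint\psi[t_1,t_2,t_3]\,\nu(\ud t_1)\nu(\ud t_2)\mu(\ud t_3).\]
In particular $|\hmu(\psi)-\nu(\psi)|\le\frac12\eps^2V^2\|\psi''\|_\infty$.
\end{lem}

\begin{proof}
If $\psi(t)=(t-z)^{-1}$, then $\psi[t_1,t_2,t_3]=\prod_l(t_l-z)^{-1}$ and the identity is \eqref{schur2}. The difference of the two sides is a finite linear combination of values of $\psi$, $\psi'$ and $\psi''$. It vanishes on all the functions $(t-z)^{-1}$, so its coefficients are zero by uniqueness of partial fractions. Finally, $|\psi[t_1,t_2,t_3]|\le\|\psi''\|_\infty/2$.
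\end{proof}

For $k\ne i$, the spectral measure of $M$ at $\bee_k$ has mean $H_{kk}$ and variance at most $\eps^2\|\bx_k\|^2$. By Taylor's formula,
\begin{equation}\label{taylor}
|\psi(M)_{kk}-\psi(H_{kk})|\le\tfrac12\eps^2\|\bx_k\|^2\|\psi''\|_\infty.
\end{equation}

\subsection{The error bound}
We prove (ii). From $\psi_a(t)=\int_0^1(1-u)\vfi''((1-u)a+ut)\,\ud u$ we get
\begin{equation}\label{psi}
\begin{gathered}
\|\psi_a\|_\infty\le\|\vfi''\|_\infty,\qquad\omega_2(\psi_a,\eps)\le\omega:=\omega_2(\vfi'',\eps),\\
|\psi_a(t)-\psi_s(t')|\le\omega_1\big(\vfi'',\max(|a-s|,|t-t'|)\big).
\end{gathered}
\end{equation}
Let $\widetilde\psi$ be the convolution of $\psi_a$ with the triangular probability density on $[-\eps,\eps]$. Then $\|\widetilde\psi-\psi_a\|_\infty\le\omega$. Moreover $\eps^2\widetilde\psi''$ is the second difference of $\psi_a$ with step $\eps$, so $\eps^2\|\widetilde\psi''\|_\infty\le\omega$. We pass from $\hmu(\psi_a)$ to $\Xi_s(\vfi)$ in four steps.

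First, Lemma \ref{lemid} applied to $\widetilde\psi$, together with the trivial bound, gives
\[|\hmu(\psi_a)-\nu(\psi_a)|\le\min\big((2V+V^2)\omega,\;2V\|\vfi''\|_\infty\big).\]
We have $\E V\le C$ and $\operatorname{Var}V\le C/n$. Use the first bound when $V\le2\E V$. Otherwise use the second one, with $V\le2(V-\E V)$. The $L^2$ norm of the difference is then at most $C\omega+C\|\vfi''\|_\infty n^{-1/2}$.

Second, $\bx_i$ is independent of $(a,M)$. By Lemma \ref{quad} of the Appendix,
\[\Big\|\nu(\psi_a)-\frac1n\sum_{k\ne i}\si_{ik}^2\psi_a(M)_{kk}\Big\|_{L^2}\le C\|\vfi''\|_\infty n^{-1/2}.\]

Third, \eqref{taylor} applied to $\widetilde\psi$ gives $|\psi_a(M)_{kk}-\psi_a(H_{kk})|\le(2+\|\bx_k\|^2)\omega$, and the right side has $L^2$ norm at most $C\omega$.

Last, $\Xi_s(\vfi)=\int_0^1\tau(s,f(y))\psi_s(f(y))\,\ud y$, so that by (b),
\[\Big|\frac1n\sum_{k\ne i}\si_{ik}^2\psi_a(H_{kk})-\Xi_s(\vfi)\Big|\le C\eta_n\|\vfi''\|_\infty+C\int_0^1|\psi_a(H_{[y][y]})-\psi_s(f(y))|\,\ud y.\]
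By \eqref{psi} and the inequality $\omega_1(g,r\delta)\le(1+r)\omega_1(g,\delta)$, the integrand is at most
\[(2+|x_{ii}|+|x_{[y][y]}|)\,\omega_1(\vfi'',\eta_n+\eps n^{-1/2}).\]
Adding the four errors proves (ii).

\subsection{Lindeberg's condition}
We prove (i). Assume \eqref{lind}, and let $\psi$ be a fixed $\cC^2$ function with $\psi,\psi',\psi''$ bounded. Since $V=O_P(1)$, Lemma \ref{lemid} gives $\hmu(\psi)-\nu(\psi)\toP0$.

Given $M$, the off-diagonal part of the quadratic form $\nu(\psi)$ has second moment $O(1/n)$. In the centered diagonal part $n^{-1}\sum_{k\ne i}(|x_{ik}|^2-\si_{ik}^2)\psi(M)_{kk}$, truncate the $x_{ik}$ at $\delta\sqrt n$ and recenter. The truncated sum has variance $O(\delta^2)$, and the rest tends to $0$ in $L^1$ by \eqref{lind}. Using then \eqref{taylor} in $L^1$, and (b), we obtain
\[\hmu(\psi)=\frac1n\sum_{k\ne i}\si_{ik}^2\psi(M)_{kk}+o_P(1)=\int\psi(t)\tau(s,t)\rho(t)\,\ud t+o_P(1).\]
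Hence $\hmu$ converges weakly, in probability, to $\tau(s,t)\rho(t)\,\ud t$.

If $\vfi$ is as in (i), then $\psi_s$ is bounded and continuous almost everywhere, so $\hmu(\psi_s)\toP\Xi_s(\vfi)$. Moreover $\|\psi_a-\psi_s\|_\infty\to0$ as $a\to s$. Near $s$ this follows from the continuity of $\vfi''$, and elsewhere from the definition of $\psi_a$ and the growth condition. Since $a\toP s$, \eqref{id1} gives $\Pi_n(\vfi)\toP0$.

Conversely, convergence for $\vfi(t)=t^2$ means that $V-\E V\toP0$. Write $V=\sum_{k\ne i}U_k$ with $U_k=|x_{ik}|^2/n$. As $\E U_k\le C/n$,
\[\E V+o(1)=-\log\E e^{-V}=\sum_{k\ne i}\E(1-e^{-U_k})+O(1/n).\]
Thus $\sum_{k\ne i}\E(U_k-1+e^{-U_k})\to0$. The function $u-1+e^{-u}$ is nonnegative, and is at least $c_\delta u$ for $u\ge\delta^2$. This gives \eqref{lind}.\qed

\section{Proof of Theorems \ref{th2} and \ref{th3}}\label{s5}

We first estimate the diagonal of the resolvent, and then pass to test functions. Throughout, $E$ is regular, $\eps\to0$, and $p>2$ is such that $\E|x_{jk}|^{2p}$ is bounded. The set $T$ is deterministic, may depend on $n$, and has bounded cardinality. We write $\av{F_k}:=n^{-1}\sum_{k\notin T}F_k$, with the summation index as a subscript when needed.

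\subsection{Deterministic sums}

\begin{lem}\label{det}
Let $w=w_n\to E$ with $\Im w\gg\eta_n$, and let $\gamma_k:=(\lam_k-w)^{-1}$. For large $n$,
\begin{equation}\label{sums}
\av{|\gamma_k|}\le C\log(1/\Im w),\qquad\av{|\gamma_k|^m}\le C_m(\Im w)^{1-m}\quad(m>1),
\end{equation}
and $\av{\Im\gamma_k}\to\pi\rho(E)$. If $j=j_n$ satisfies $\lam_j\to s$, where $\tau$ is continuous at $(s,E)$, then
\begin{equation}\label{flat}
\av{|\si_{jk}^2-\tau(s,E)|\,\Im\gamma_k}_k\longrightarrow0.
\end{equation}
If $\lam_j\to E$, then
\begin{equation}\label{plem}
\av{\si_{jk}^2\gamma_k}_k\longrightarrow q.
\end{equation}
\end{lem}

\begin{proof}
The ratio $|\lam_{[y]}-w|/|f(y)-w|$ tends to $1$ uniformly in $y$, and $\rho$ is bounded near $E$. This gives \eqref{sums}.

Let $t:=f(j/n)$, so that $t\to s$. Write the three remaining averages as integrals over $y$, restore the indices of $T$, and replace $\si^2_{j[y]}$ by $\tau(t,f(y))$ and $\lam_{[y]}$ by $f(y)$. By (b) and \eqref{sums}, this changes each of them by $O(\eta_n/\Im w)$. The first two limits follow because the Poisson kernel is an approximate identity.

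For \eqref{plem}, the functions $F_t:=\tau(t,\cdot)\rho$ are uniformly H\"older, with some exponent $\gamma$, on a small interval $U$ centered at $E$. We have
\[\int\frac{F_t(u)}{u-w}\,\ud u=\int_{U^c}\frac{F_t(u)}{u-w}\,\ud u+\int_U\frac{F_t(u)-F_t(\Re w)}{u-w}\,\ud u+F_t(\Re w)\int_U\frac{\ud u}{u-w}.\]
Let $(t,w)\to(E,E)$. The first term converges by (d). The second converges because its integrand is $O(|u-\Re w|^{\gamma-1})$, hence uniformly integrable. The third tends to $\ii\pi F_E(E)$. The limit does not depend on the sequence, so it is $q$.
\end{proof}

Since the sequences in Lemma \ref{det} are arbitrary, its conclusions are uniform over any families of $w$ and $j$ that satisfy its hypotheses uniformly.

\subsection{Stieltjes transform}
For a sequence $z\in\C_+$, set
\[\beta:=\Im z,\qquad\theta:=\beta+\eps^2,\qquad w:=z+\eps^2q,\qquad g_k:=(\lam_k-w)^{-1}.\]
We call $z$ \emph{admissible} if $z\to E$, $n\beta\to\infty$, $\theta\gg\eta_n$ and $\Im w\ge c\theta$. The last condition holds if $\tau(E,E)>0$ or if $\beta/\eps^2$ is bounded below. For admissible $z$, \eqref{sums} gives
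\begin{equation}\label{gs}
\av{|g_k|}\le C\log(1/\eps),\qquad\av{|g_k|^m}\le C_m\theta^{1-m}\quad(m>1).
\end{equation}

\begin{propo}\label{ll}
If $z$ is admissible, then for some constant $C$,
\begin{align}
\av{|G^{(T)}_{kk}-g_k|}&\toP0,\label{ll1}\\
\av{\big(\Im G^{(T)}_{kk}-C\theta|g_k|^2\big)_+}&=O_P\big((n\beta)^{-p/2}\big).\label{ll2}
\end{align}
\end{propo}

\begin{proof}
In this proof the indices of $T$ are deleted from all matrices and vectors, and we drop $T$ from the notation. Put
\[R_k:=\av{\si_{km}^2G_{mm}}_m,\qquad h_k:=\frac1{\lam_k-z-\eps^2R_k},\qquad\Lambda:=\av{|G_{kk}-g_k|},\qquad\Gamma:=\av{|G_{kk}-h_k|}.\]
For a constant $\kappa\in(0,1]$ to be chosen, let $\beta_l:=(1+\kappa)^l\beta$ and $z_l:=\Re z+\ii\beta_l$ for $0\le l\le L$, where $L\ge0$ is the first index with $\beta_L\ge\eps^{1/4}$. These points are admissible uniformly in $l$. Steps 1 and 2 apply at each of them, with constants independent of $\kappa$. The terms $o(1)$ are deterministic and uniform in $l$.

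\smallskip
\emph{Step 1: stability.} We claim that for some constant $\delta_0>0$ and all large $n$,
\begin{equation}\label{stab}
\Lambda\le2\delta_0\quad\Longrightarrow\quad|h_k|\le2|g_k|\text{ for all }k,\quad\text{and}\quad\Lambda\le C\Gamma+o(1).
\end{equation}
Call $k$ \emph{near} if $|\lam_k-\Re z|\le\eps^{1/2}$, and \emph{far} otherwise. For far $k$ we have $|g_k|\le2\eps^{-1/2}$. Since $\rho(E)>0$, we can fix a reference index $j$ with $\lam_j\to E$.

Suppose that $\Lambda\le2\delta_0$. By \eqref{gs}, $|R_k|\le C\log(1/\eps)$ for all $k$. By \eqref{plem}, $|R_k-q|\le C\delta_0+o(1)$ if $k$ is near or $k=j$. Choose $\delta_0$ so small that $\eps^2|R_k-q|\le\frac12\Im w$ for these $k$. Then $\eps^2|R_k-q||g_k|\le\frac12$ for every $k$, whence $|h_k|\le2|g_k|$. The identity $h_k-g_k=\eps^2(R_k-q)h_kg_k$, used separately for near and far $k$, now yields
\[|h_k-g_k|\le C\Im g_k+C\eps\log(1/\eps)\qquad\text{for all }k.\]
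For near $k$, decompose $G_{mm}=g_m+(h_m-g_m)+(G_{mm}-h_m)$. By \eqref{plem} and \eqref{flat},
\[|R_k-R_j|\le\big|\av{(\si_{km}^2-\si_{jm}^2)g_m}_m\big|+C\av{|\si_{km}^2-\si_{jm}^2|\Im g_m}_m+C\Gamma+o(1)\le C\Gamma+o(1).\]
So all near indices have almost the same value of $R_k$.

Let $\widetilde g_k:=(\lam_k-z-\eps^2R_j)^{-1}$, which satisfies $|\widetilde g_k|\le2|g_k|$. Then
\[\av{|G_{kk}-\widetilde g_k|}\le\Gamma+4\av{\eps^2|g_k|^2|R_k-R_j|}_k\le C\Gamma+o(1),\]
because the far indices contribute $O(\eps\log(1/\eps))$. The limit \eqref{plem} is uniform on the disc of center $w$ and radius $\frac12\Im w$, which contains $z+\eps^2R_j$. Therefore
\[|R_j-q|\le\big|\av{\si_{jk}^2\widetilde g_k}_k-q\big|+C\Gamma+o(1)\le C\Gamma+o(1).\]
Finally $\av{|\widetilde g_k-g_k|}\le2\eps^2|R_j-q|\av{|g_k|^2}\le C\Gamma+o(1)$. This proves \eqref{stab}.

\smallskip
\emph{Step 2: the fluctuation of one row.} By \eqref{schur},
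\[\frac1{G_{kk}}=\frac1{h_k}+W_k,\qquad W_k:=\frac{\eps x_{kk}}{\sqrt n}-\eps^2\big(\bx_k^*G^{(k)}\bx_k-R_k\big).\]
Extend $G^{(k)}$ by zero in row and column $k$. The matrix $G-G^{(k)}=G\bee_k\bee_k^*G/G_{kk}$ has trace norm $\Im G_{kk}/(\beta|G_{kk}|)\le1/\beta$. Hence the expectation of $\bx_k^*G^{(k)}\bx_k$ given $H^{(k)}$ is $R_k+O(1/(n\beta))$. Also, $\Lambda\le2\delta_0$ implies that $\av{\Im G_{mm}}\le C$, and so that
\[\Tr G^{(k)}G^{(k)*}=\beta^{-1}\Im\Tr G^{(k)}\le Cn/\beta.\]
This last inequality defines an event which is independent of $\bx_k$. Lemma \ref{quad} and the bound $\eps\sqrt\beta\le\theta$ give
\begin{equation}\label{W}
\|W_k\one_{\Lambda\le2\delta_0}\|_{L^p}\le C\theta(n\beta)^{-1/2}.
\end{equation}
Call $k$ \emph{good} if $|W_kg_k|\le\frac14$, and \emph{bad} otherwise. If $\Lambda\le2\delta_0$ and $k$ is good, then
\begin{equation}\label{good}
|G_{kk}|\le4|g_k|,\qquad|G_{kk}-h_k|\le8|W_k||g_k|^2.
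\end{equation}
By Markov's inequality,
\begin{equation}\label{bad}
\p(k\text{ is bad},\ \Lambda\le2\delta_0)\le C(\theta|g_k|)^p(n\beta)^{-p/2}.
\end{equation}

\smallskip
\emph{Step 3: the bad indices.} Let $\Omega_l:=\{\Lambda(z_m)\le2\delta_0\text{ for }l\le m\le L\}$ and $\theta_l:=\beta_l+\eps^2$. Let $B_l$ be the value of $\av{(|G_{kk}|+|g_k|)\one_{k\text{ bad}}}$ at $z_l$.

Since $|\partial_\beta G_{kk}|\le\Im G_{kk}/\beta$, both $\beta|G_{kk}|$ and $\beta\Im G_{kk}$ are nondecreasing in $\beta$. On the other hand, $|g_k|$ decreases with $\beta$. So on $\Omega_l$, if $k$ is bad at $z_l,\dots,z_m$ and good at $z_{m+1}$, then
\[|G_{kk}(z_l)|\le8\,\frac{\beta_m}{\beta_l}\,|g_k(z_m)|.\]
If $k$ is bad at all of $z_l,\dots,z_L$, we use $|G_{kk}(z_l)|\le1/\beta_l$. By \eqref{bad}, \eqref{gs} and $\theta_L\le2\beta_L$,
\begin{align}
\E[B_l\one_{\Omega_l}]&\le C\sum_{m=l}^L\frac{\beta_m}{\beta_l}\,\frac{\theta_m^p\av{|g_k(z_m)|^{p+1}}}{(n\beta_m)^{p/2}}+\frac C{\beta_l}\,\frac{\theta_L^p\av{|g_k(z_L)|^p}}{(n\beta_L)^{p/2}}\notag\\
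&\le C\sum_{m=l}^L\frac{\beta_m}{\beta_l}(n\beta_m)^{-p/2}\le C_\kappa(n\beta_l)^{-p/2}.\label{B}
\end{align}
The last inequality is where $p>2$ is used. Together with \eqref{W} and \eqref{good}, this gives
\begin{equation}\label{Gam}
\E[\Gamma(z_l)\one_{\Omega_l}]\le C_\kappa(n\beta_l)^{-1/2}.
\end{equation}

\smallskip
\emph{Step 4: descent.} The spectral theorem gives $|G_{kk}(z_l)-G_{kk}(z_{l+1})|\le\kappa\Im G_{kk}(z_{l+1})$. We also have $|g_k(z_l)-g_k(z_{l+1})|\le\kappa\beta_l|g_k(z_l)|^2$. Hence $\Lambda(z_{l+1})\le\delta_0$ implies $\Lambda(z_l)\le\delta_0+C\kappa$. Fix $\kappa$ with $C\kappa\le\delta_0$.

The events $A_l:=\{\Lambda(z_m)\le\delta_0\text{ for }l\le m\le L\}$ then satisfy $A_{l+1}\subset\Omega_l$. By \eqref{stab}, $\Gamma(z_l)\ge c$ on $A_{l+1}\setminus A_l$. So by \eqref{Gam},
\[\p(A_0^c)\le\p(A_L^c)+C\sum_{l\ge0}(n\beta_l)^{-1/2}\le\p(A_L^c)+C(n\beta)^{-1/2}.\]
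At the top scale, the identity $G_{kk}-g_k=-g_k\big((\eps X_n+\eps^2q)G\big)_{kk}$ gives $\E\Lambda(z_L)\le C\eps\beta_L^{-2}\le C\eps^{1/2}$. Hence $\p(\Omega_0)\ge\p(A_0)\to1$, and \eqref{ll1} follows from \eqref{stab} and \eqref{Gam} with $l=0$.

For \eqref{ll2}, the bad indices are covered by \eqref{B}. On $\Omega_0$ we have $\Im R_k\le C\av{\Im G_{mm}}\le C$. A good index therefore satisfies
\[\Im G_{kk}\le|G_{kk}|^2\big(\beta+\eps^2\Im R_k+|W_k|\big)\le C\theta|g_k|^2+16|g_k|^2\theta^{1-p}|W_k|^p.\]
By \eqref{W} and \eqref{gs}, the average of the last term has expectation $O((n\beta)^{-p/2})$ on $\Omega_0$.
\end{proof}

\subsection{From the Stieltjes transform to shrinking test functions}
Fix $\zeta\in\C_+$. Under the hypotheses of Theorem \ref{th2}, the sequence $z:=E_n+\al_n\zeta$ is admissible. Let $Q:=\bx_i^*G^{(i)}\bx_i$. By Lemma \ref{quad} and by \eqref{ll1} with $T=\{i\}$, we have $Q=\av{\si_{ik}^2g_k}_k+o_P(1)$. Lemma \ref{det} then gives
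\begin{equation}\label{Q}
\Im Q\toP\pi\tau(s,E)\rho(E),\qquad Q=O_P(\log(1/\eps)),\qquad Q\toP q\ \text{ if }s=E.
\end{equation}
Let $\Delta:=\lam_i-E_n-\eps^2q$. Since $n\al_n\to\infty$, we have $a-\lam_i=O_P(\eps n^{-1/2})=o_P(\al_n+\eps^2)$.

For a measure $m$, the image of $m/\al_n$ under $t\mapsto(t-E_n)/\al_n$ has Stieltjes transform $\int(t-z)^{-1}m(\ud t)$ at $\zeta$. We shall apply Lemma \ref{poisson} of the Appendix to such images. By passing to subsequences, it suffices to consider two cases.

\smallskip
\emph{First case: $|\lam_i-E_n|\gg\eps^2$.} Then $|\Delta|\gg\al_n+\eps^2$. By \eqref{Q}, $\eps^2(1+|Q|^2)/|\Delta|\toP0$, whether or not $s=E$. So $G_{ii}=(1+o_P(1))/\Delta$ by \eqref{schur}, and by \eqref{schur2},
\[\int\frac{\hmu(\ud t)}{t-z}=Q+\eps^2Q^2G_{ii}=Q+o_P(1).\]
Lemma \ref{poisson} gives $\hmu(\vfi_n)/\al_n\toP\tau(s,E)\rho(E)\int\phi$, and likewise for $|\phi|$. Uniformly on the support of $\vfi_n$, we have $(t-a)^2=|\Delta|^2(1+o_P(1))$. Since $\mu(\ud t)=\eps^2(t-a)^{-2}\hmu(\ud t)$ there, the result follows.

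\smallskip
\emph{Second case: $|\lam_i-E_n|=O(\eps^2)$.} Then $s=E$ and $\al_n\ll\eps^2$. Hence $\tau(E,E)>0$, and $|\Delta|$ is of order $\eps^2$. By \eqref{schur} and \eqref{Q}, $1/G_{ii}=\Delta+o_P(\eps^2)$. Therefore $\eps^{-2}|\Delta|^2\Im G_{ii}\toP\Im q$, and we apply Lemma \ref{poisson} to $\eps^{-2}|\Delta|^2\mu$. This proves Theorem \ref{th2}.

\smallskip
Finally, \eqref{ll1} with $T=\emptyset$ gives $n^{-1}\Im\Tr G\toP\pi\rho(E)$. By Lemma \ref{poisson}, $\Card\mathcal J_n/(n\al_n)\toP2\rho(E)$. Theorem \ref{th3} now follows from Theorem \ref{th2} with $\phi=\one_{(-1,1)}$.\qed

\section{Proof of Theorem \ref{th4}}\label{s6}

We delete the rows and columns $i_1,\dots,i_d$ and apply the central limit theorem to the deleted entries. We then show that the deletion does not mix the eigenvectors. Fix any $K>0$, and set
\[J:=[E_n-K/n,\,E_n+K/n],\qquad P_k:=\frac1n\,\frac{\eps^2}{(\lam_k-E_n)^2+\eps^4}.\]
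We have $\max_kP_k\le1/(n\eps^2)\to0$. Lemma \ref{det} with $w=E_n+\ii\eps^2$ gives $\sum_kP_k\le C$.

\subsection{Eigenvectors of minors}

\begin{lem}\label{apriori}
Let $T$ be deterministic, with bounded cardinality. For fixed $\zeta\in\C_+$ and $z=E_n+\zeta/n$,
\begin{equation}\label{micro}
\av{\Im G_{kk}^{(T)}}=O_P(1),\qquad\av{|G_{kk}^{(T)}|}=O_P(\log(1/\eps)).
\end{equation}
In particular, $H^{(T)}$ has $O_P(1)$ eigenvalues in $J$. Moreover, for every sequence $K_n\to\infty$,
\begin{equation}\label{env}
\sup_{\bv}\sum_k\big(|\bv(k)|^2-K_nP_k\big)_+\toP0,
\end{equation}
where $\bv$ ranges over the unit eigenvectors of $H^{(T)}$ with eigenvalue in $J$, and $\sup\emptyset=0$.
\end{lem}

\begin{proof}
Given $K_n\to\infty$, choose $\beta\le\eps^2$ with $1\ll n\beta\ll K_n$. The point $\Re z+\ii\beta$ is admissible. By \eqref{ll1} and the monotonicity noted in Step 3, the two averages in \eqref{micro} are $O_P(K_n)$ and $O_P(K_n\log(1/\eps))$. As $K_n$ may diverge arbitrarily slowly, \eqref{micro} follows.

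At the admissible point $E_n+\ii\beta$ we have $|\bv(k)|^2\le2\beta\Im G^{(T)}_{kk}$ and $\beta\theta|g_k|^2\le Cn\beta P_k$. By \eqref{ll2}, the left side of \eqref{env} is $O_P((n\beta)^{1-p/2})$, and $p>2$.
\end{proof}

Let $T=\{i_1,\dots,i_d\}$. Choose an orthonormal eigenbasis $(\bv_m)$ of $H^{(T)}$ as a measurable function of $H^{(T)}$, real in the real case, and let $\lam_m'$ be the eigenvalues. With $Y$ as in \eqref{schur}, put $\chi_m:=\sqrt n\,Y^*\bv_m$. In the next lemma we also allow $s_b=E$.

\begin{lem}\label{clt}
The conditional law of $(\chi_m)_{m:\lam'_m\in J}$ given $H^{(T)}$ is at bounded-Lipschitz distance $o_P(1)$ from the law of the same number of independent copies of $N_1$.
\end{lem}

\begin{proof}
The family has $O_P(1)$ members. Given $H^{(T)}$, it is a sum of independent centered vectors, because $\chi_m(b)=\sum_{k\notin T}x_{i_bk}\bv_m(k)$. By \eqref{flat}, $\sum_k|\si_{i_bk}^2-\tau(s_b,E)|P_k\to0$. Taking $K_n$ slow enough in \eqref{env}, we obtain, uniformly over $\lam_m'\in J$,
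\[\|\bv_m\|_\infty\toP0,\qquad\sum_k|\si_{i_bk}^2-\tau(s_b,E)|\,|\bv_m(k)|^2\toP0.\]
By orthonormality and the Cauchy--Schwarz inequality, the conditional covariances are
\[\E\big[\chi_m(b)\overline{\chi_{m'}(b')}\,\big|\,H^{(T)}\big]=\delta_{bb'}\sum_k\si_{i_bk}^2\bv_m(k)\overline{\bv_{m'}(k)}=\delta_{bb'}\delta_{mm'}\tau(s_b,E)+o_P(1).\]
In the complex case, the same expectations without conjugation vanish. The sum of the third moments of the summands is $O_P(\max_m\|\bv_m\|_\infty)$. Lyapunov's central limit theorem concludes the proof.
\end{proof}

\subsection{Absence of small gaps}

\begin{lem}\label{gap}
Let $0<\delta_n\to0$. The probability that $H$ has two eigenvalues in $J$, counted with multiplicity, at distance at most $\delta_n/n$ tends to zero.
\end{lem}

\begin{proof}
Let $L_n:=\min(\delta_n^{-1/2},\eps^{-1})$ and $S:=\{k:|\lam_k-E_n|\le L_n\eps^2\}$. By \eqref{sums} with $m=2$ and $w=E_n+\ii L_n\eps^2$,
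\[\Card S\le CL_nn\eps^2,\qquad\sum_{k\notin S}P_k\le C/L_n.\]
Let $Z_k$ be the minimum of $n|\bv^*\bx_k|^2$ over the vectors $\bv$ of the chosen eigenbasis of $H^{(k)}$ with eigenvalue in $J$, where $\min\emptyset=\infty$. Apply Lemma \ref{clt} with $T=\{k\}$, along an arbitrary sequence $k\in S$. The limiting variance $\tau(E,E)$ is positive, so
\[\pi_n:=\max_{k\in S}\p(Z_k\le\delta_n)\longrightarrow0.\]

Suppose that two such eigenvalues exist. Let $\lam$ be one of them and let $\bu$ be a unit eigenvector for it. By Cauchy interlacing, each $H^{(k)}$ has an eigenvalue $\lam'\in J$ with $|\lam-\lam'|\le\delta_n/n$. Let $\bv$ be a corresponding basis vector, and let $\bu'$ be $\bu$ without its $k$-th entry. The equation $H^{(k)}\bu'+\eps\bu(k)\bx_k=\lam\bu'$ gives
\[\eps\,\bu(k)\,\bv^*\bx_k=(\lam-\lam')\,\bv^*\bu'.\]
So $|\bu(k)|^2\le\delta_n/(n\eps^2)$ whenever $Z_k>\delta_n$. Use this bound for the $k\in S$ with $Z_k>\delta_n$, and use \eqref{env} with $T=\emptyset$ for all other $k$. We get
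\[1=\sum_k|\bu(k)|^2\le CL_n\delta_n+\frac{CK_n}{L_n}+K_n\sum_{k\in S}P_k\one_{Z_k\le\delta_n}+o_P(1).\]
The third term has expectation at most $CK_n\pi_n$. If $K_n$ diverges slowly enough, the right side tends to $0$ in probability. The event under consideration therefore has vanishing probability.
\end{proof}

\subsection{Restoring the deleted rows}
We return to $T=\{i_1,\dots,i_d\}$ with $s_b\ne E$. Put $t_m':=n(\lam_m'-E_n)$ and
\[\widetilde\xi_j:=\sqrt n\,Y^*\big(\bu_j^\eps|_{T^c}\big)=\frac{\sqrt n}{\eps}(\lam_j^\eps-H_{TT})\,\bu_j^\eps|_T.\]
The second equality is the eigenvalue equation on the rows in $T$. Since $H_{TT}\toP\diag(s_b)$, we have $\|\xi_j-\widetilde\xi_j\|\le o_P(1)\|\widetilde\xi_j\|$ uniformly over $\lam_j^\eps\in J$. Consider the measures
\[\mathcal N:=\sum_j\delta_{t_j},\qquad\mathcal N':=\sum_m\delta_{t'_m},\qquad\mathcal M:=\sum_j\widetilde\xi_j\widetilde\xi_j^{\,*}\,\delta_{t_j},\qquad\mathcal M':=\sum_m\chi_m\chi_m^*\,\delta_{t'_m}.\]
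Let $\zeta\in\C_+$ and $z=E_n+\zeta/n$. By \eqref{schur2}, their Stieltjes transforms at $\zeta$ are respectively
\[n^{-1}\Tr G,\qquad n^{-1}\Tr G^{(T)},\qquad Q+\eps^2QG_{TT}Q,\qquad Q.\]

By Lemma \ref{quad} and \eqref{micro}, $Q_{bb'}=\delta_{bb'}\av{\si_{i_bk}^2G_{kk}^{(T)}}_k+O_P(1)$. Hence $\|Q\|=O_P(\log(1/\eps))$, while $\Im Q:=(Q-Q^*)/2\ii$ has norm $O_P(1)$. As $s_b\ne E$, \eqref{schur} gives $\|G_{TT}\|=O_P(1)$. It follows that $\eps^2QG_{TT}Q\toP0$. Furthermore $\|Y^*(G^{(T)})^2Y\|\le\|\Im Q\|/\Im z=O_P(n)$, so that by \eqref{schur},
\[\frac1n\big(\Tr G-\Tr G^{(T)}\big)=\frac1n\Tr\Big[G_{TT}\big(1+\eps^2Y^*(G^{(T)})^2Y\big)\Big]=O_P(n^{-1}+\eps^2).\]
We apply Lemma \ref{poisson}, using polarization for the matrix-valued measures. For every continuous compactly supported $\phi$, it gives
\begin{equation}\label{vague}
\mathcal N(\phi)-\mathcal N'(\phi)\toP0,\qquad\mathcal M(\phi)-\mathcal M'(\phi)\toP0.
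\end{equation}
All four measures have mass $O_P(1)$ on compact sets.

Choose $K$ such that $F(t,\cdot)=0$ for $|t|\ge K-2$, and fix a small $\delta>0$. By Lemma \ref{gap}, the points $t_j\in[-K,K]$ are $10\delta$-separated, outside an event whose probability tends to $0$ as $n\to\infty$ and then $\delta\to0$. For each $u\in\delta\mathbb Z\cap[-K+1,K-1]$, take two continuous functions with values in $[0,1]$. The first equals $1$ on $[u-\delta,u+\delta]$ and vanishes outside $(u-2\delta,u+2\delta)$. The second equals $1$ on $[u-4\delta,u+4\delta]$ and vanishes outside $(u-5\delta,u+5\delta)$.

Apply \eqref{vague} to this finite family. On the separation event, and up to an event of vanishing probability, two facts hold on $[-K+\frac32,K-\frac32]$. Each $t_m'$ lies within $3\delta$ of some $t_j$. Each $t_j$ lies within $3\delta$ of exactly one $t_m'$, and for this pair $\widetilde\xi_j\widetilde\xi_j^{\,*}-\chi_m\chi_m^*=o_P(1)$. Letting $\delta\to0$, we obtain
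\[\sum_jF(t_j,\xi_j\xi_j^*)-\sum_mF(t_m',\chi_m\chi_m^*)\toP0.\]

The function $\Phi(t):=-\log\E e^{-F(t,N_1N_1^*)}$ is nonnegative, continuous and compactly supported. By Lemma \ref{clt}, and then by \eqref{vague},
\[\E\exp\Big(-\sum_mF(t_m',\chi_m\chi_m^*)\Big)=\E e^{-\mathcal N'(\Phi)}+o(1)=\E e^{-\mathcal N(\Phi)}+o(1).\]
Since $\E e^{-\mathcal N(\Phi)}=\E\exp(-\sum_jF(t_j,N_jN_j^*))$, Theorem \ref{th4} is proved.\qed

\section{Appendix}

Both lemmas below are standard. We include short proofs of the forms used above.

\begin{lem}\label{quad}
Let $p\ge2$, and let $\mathbf y=(y_k)$ have independent centered complex entries with $\|y_k\|_{L^{2p}}\le C_0$. For every deterministic matrix $A$,
\[\Big\|\mathbf y^*A\mathbf y-\sum_kA_{kk}\E|y_k|^2\Big\|_{L^p}\le C(p,C_0)\,(\Tr AA^*)^{1/2}.\]
This covers bilinear forms in two independent such vectors, by concatenating them.
\end{lem}

\begin{proof}
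By the Burkholder and Minkowski inequalities, martingale differences satisfy $\|\sum_kd_k\|_{L^p}^2\le C_p\sum_k\|d_k\|_{L^p}^2$. Apply this once to $\sum_kA_{kk}(|y_k|^2-\E|y_k|^2)$. Apply it twice, first in $k$ and then in $l$, to $\sum_k\overline{y_k}\sum_{l<k}A_{kl}y_l$. The other triangular part is treated in the same way.
\end{proof}

\begin{lem}\label{poisson}
Let $m_n,m_n'$ be random positive measures on $\R$ with $\int(1+u^2)^{-1}m_n'(\ud u)=O_P(1)$. Suppose that $\int\Im(u-\zeta)^{-1}(m_n-m_n')(\ud u)\toP0$ for every $\zeta\in\C_+$. Then $m_n(\phi)-m_n'(\phi)\toP0$ for every continuous compactly supported $\phi$. If $m_n'$ is a fixed multiple of the Lebesgue measure, the same holds for every compactly supported Riemann integrable $\phi$.
\end{lem}

\begin{proof}
Taking $\zeta=\ii$ shows that $\int(1+u^2)^{-1}m_n(\ud u)=O_P(1)$. Under the Cayley transform, the functions $(1+u^2)\Im(u-\zeta)^{-1}$ become the Poisson kernels of the disc, whose span is dense in the continuous functions on the circle. It remains to approximate $(1+u^2)\phi(u)$ uniformly by elements of this span. For the last assertion, bound the real and imaginary parts of $\phi$ above and below by continuous compactly supported functions with close integrals.
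\end{proof}

\end{document}
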